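\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hol}{\mathcal{O}}
\newcommand{\NT}{\mathcal{N}}
\newcommand{\Free}{\C\langle\Lambda\rangle}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\title{A Bond Dimension Dichotomy for Context-Free Sequence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform matrix product states (u-MPS) can represent every regular language, and have been observed to learn the context-free Motzkin language. We ask which context-free grammars they can represent efficiently. We prove that the bond dimension needed to represent a deterministic context-free language exactly up to length $n$ is either polynomially bounded or $2^{\Theta(n)}$. The same holds for every tensor network contracted along the run of a deterministic parser, and for every weighted grammar with a full-rank lexicon, however ambiguous. A single antisymmetrization identity characterizes the polynomial case, and for the latter grammars it makes the dichotomy decidable. The dichotomy fails for context-free languages in general, where growth $2^{\Theta(\sqrt n)}$ occurs. Our main tool is an analogue of the Tits alternative for matrices of noncommutative algebraic power series.
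\end{abstract}

\section{Introduction}

Matrix product states are attractive as generative models because most questions about them reduce to linear algebra. Miller, Rabusseau and Terilla (2021) showed that a \emph{uniform matrix product state} (u-MPS) can be conditioned on, and regularized by, a regular expression. They also found that a small u-MPS learns the context-free Motzkin language well enough to extrapolate to three times the training length. They singled out context-free grammars as the natural next step toward code and natural language.

No fixed u-MPS represents a non-regular language at all lengths, so the meaningful question is how fast the bond dimension must grow with the length. For the Motzkin language linear growth suffices, while a second kind of bracket forces exponential growth. These examples leave open what happens for other grammars, and what separates the easy ones from the hard ones.

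Counting the stack contents of a parser does not settle this. Bond dimension is a rank, and exponentially many inequivalent stacks can span a space of small dimension. Moreover, different stack symbols are consumed by input strings of different lengths, so linear dependencies can relate stacks of different heights. We show that these dependencies are nevertheless rigid: they either bring the dimension down to a polynomial, or leave it exponential.

\paragraph{Summary of Contributions}
Theorem~\ref{thm:main} proves this dichotomy for two classes of weighted context-free models. The first contains every deterministic context-free language and every u-MPS conditioned on one. The second contains ambiguous grammars, including almost every weighted grammar in Chomsky normal form with at least as many letters as nonterminals. Theorem~\ref{thm:born} gives the consequence for Born machines, with a lower bound that holds for every choice of signs or phases. Both follow from Theorem~\ref{thm:core}, a growth alternative for products of matrices of noncommutative series. All results concern exact representation.

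\paragraph{Related Work}
Glasser et al.\ (2019), Srinivasan et al.\ (2021) and Loconte et al.\ (2025) compare the expressivity of tensor network models with one another. Florido-Llin\`as et al.\ (2024) study the states defined by regular languages, and Lin and Tegmark (2016) contrast the decay of correlations in regular and context-free sources. Marzouk and de la Higuera (2022) compute the probability that a hidden Markov model satisfies a grammar. The Schmidt ranks of the Motzkin and colored Motzkin states were found by Bravyi et al.\ (2012) and by Movassagh and Shor (2016). We know of no earlier classification of these ranks over a general class of grammars.

Polynomial versus exponential dichotomies are known for the number of words in a context-free language (Incitti, 2001; Bridson and Gilman, 2002) and for its antichains (Mestel, 2017). Those quantities involve no cancellation. The closest linear-algebraic result is that a $C^*$-finitely correlated state of zero entropy density is essentially a pure matrix product state (Fannes et al., 1994). It bears on the case where the two sides of a cut advance in lockstep. The $1\times1$ case of our alternative reflects the fact that two elements of a free algebra either commute or generate a free algebra (see Cohn, 2006). The model for the general statement is the theorem of Tits (1972) on linear groups.

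We borrow the evaluation of series at matrices, the resulting skew field, and the block triangular calculus from Amitsur (1966), Kaliuzhnyi-Verbovetskyi and Vinnikov (2014), and Klep et al.\ (2020). The integrality of generic ranks in Lemma~\ref{lem:field} is the idea behind the regularity lemma of Ivanyos et al.\ (2017).

\section{Background}

Let $\Sigma$ be an alphabet of size $d\ge2$. A \emph{series} is a function $f:\Sigma^*\to\C$, written $\sum_s f(s)s$ and multiplied by concatenation. Its restriction to strings of length at most $n$ is $f^{\le n}$.

A \emph{proper system} is a finite set of equations $\psi_i=P_i$, where each $P_i$ is a noncommutative polynomial in the letters and the unknowns, and each monomial contains a letter or at least two unknowns. It has a unique solution without constant terms. A series is \emph{algebraic} if it is a constant plus a component of such a solution. Algebraic series form a ring, their coefficients grow at most exponentially, and $(I-R)^{-1}$ has algebraic entries whenever $R$ has algebraic entries without constant terms (Salomaa and Soittola, 1978).

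A u-MPS of bond dimension $D$ consists of $D\times D$ matrices $\A(c)$ and vectors $\alpha,\omega$. Its amplitude is
\[
f_\A(s)=\alpha^T\A(s_1)\cdots\A(s_n)\,\omega ,
\]
and its length-$n$ distribution is proportional to $|f_\A(s)|^2$. Let $b_f(n)$ be the least bond dimension of a u-MPS with $f_\A^{\le n}=f^{\le n}$. Let $r_f(n)$ be the rank of the Hankel matrix $(f(uv))_{|u|,|v|\le n}$. Then
\begin{equation}\label{eq:rank}
r_f(\lfloor n/2\rfloor)\le b_f(n)\le (n+1)\,r_f(n).
\end{equation}
The first inequality comes from cutting the matrix product. For the second, grouping rows by $|u|$ shows that the infinite Hankel matrix of $f^{\le n}$ has rank at most $(n+1)r_f(n)$. This rank is attained as a bond dimension, over the reals if $f$ is real (Berstel and Reutenauer, 2011).

The standard polynomial is $\St_k=\sum_{\sigma\in S_k}\sgn(\sigma)x_{\sigma(1)}\cdots x_{\sigma(k)}$. We use three classical facts (see Drensky and Formanek, 2004).
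\begin{itemize}
\item $\St_{2k}$ vanishes on $a\times a$ complex matrices if and only if $a\le k$ (Amitsur--Levitzki).
\item A finitely generated algebra on which some $\St_k$ vanishes has polynomially bounded growth (Shirshov).
\item The algebra generated by $a\times a$ matrices $\xi_c$ with independent indeterminate entries lies in a division subring of $M_a(\C(\xi))$ (Amitsur).
\end{itemize}

\section{Context-Free Amplitudes}

\subsection{Parser Networks}

A \emph{parser} is a deterministic pushdown automaton whose finite state set $Q$ is divided into reading and popping states. In a reading state it consumes a letter, changes state and pushes at most one symbol, as a function of the state and the letter. In a popping state it consumes no input, removes the top symbol, and changes state as a function of the state and that symbol. If the stack is empty, the run fails. The parser starts in a reading state with an empty stack, and stops when it is in a reading state with no input left.

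Every deterministic context-free language is the set of strings on which some parser stops in an accepting state. This is the standard normal form in which $\varepsilon$-moves only pop (see Hopcroft and Ullman, 1979, Chapter 10), with the top of the stack kept in the state.

A \emph{parser network} attaches an index in $[D]$ to each state and each stack symbol occurring in a run. Every transition carries a complex tensor, indexed by its source, its target and the symbol it pushes or pops, if any. The initial state and the stopping states carry vectors. The value $f(s)$ is the product of these weights along the run on $s$, summed over all indices, and is $0$ if the run fails.

With one state and no stack, this is a u-MPS. With $D=1$ it includes the indicator $\mathbf 1_L$ of any deterministic context-free language $L$. Placing $\A(c)$ on the transitions that read $c$ gives the conditioned amplitude $f_\A\mathbf 1_L$. General tensors let information travel through the stack, as in a tree tensor network.

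\subsection{Weighted Grammars}

A weighted grammar in Chomsky normal form, with nonterminals $\NT$, defines series
\[
\varphi_X=\sum_{c\in\Sigma}E_{Xc}\,c+\sum_{Y,Z\in\NT}W_{XYZ}\,\varphi_Y\varphi_Z ,
\]
and $f=\varphi_{X_0}$ for a start symbol $X_0$. The weights are arbitrary complex numbers, so probabilistic grammars are included, and there is no restriction on ambiguity.

Call $Y$ a \emph{left child} if some $W_{XYZ}\ne0$. The grammar is \emph{nondegenerate} if the lowest-degree homogeneous parts of the series $\varphi_Y$, for $Y$ a left child, satisfy no nonzero noncommutative polynomial relation. This holds whenever the lexicon has \emph{full rank}, meaning that the rows of $E$ are linearly independent. For example, it suffices that each nonterminal has a letter that only it produces.

\section{The Dichotomy}

\begin{theorem}\label{thm:main}
Let $f$ be given by a parser network or a nondegenerate weighted grammar. Then
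\[
\text{either}\quad r_f(n)=O(n^N)\quad\text{or}\quad r_f(n)=2^{\Theta(n)} .
\]
Here $N=q(q+1)$ with $q=|Q|D$ for a parser network, and $N=|\NT|$ for a grammar. Accordingly, $b_f(n)$ is $O(n^{N+1})$ or $2^{\Theta(n)}$. For grammars with rational weights and a full-rank lexicon, it is decidable which case holds.
\end{theorem}

Implied constants depend on the model, and the exponential lower bound holds for all large $n$.

\subsection{Born Machines}

A Born machine is free to choose the signs or phases of its amplitudes. This freedom does not change which side of the dichotomy a language lies on.

\begin{theorem}\label{thm:born}
Every deterministic context-free language $L$ satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] There is $k$ such that, for every u-MPS of bond dimension $D$ and every $n$, some u-MPS of bond dimension $O(Dn^k)$ gives exactly its distributions conditioned on $L$, at all lengths up to $n$ where these are defined.
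\item[(b)] Every real or complex u-MPS whose length-$m$ distribution is uniform on $L\cap\Sigma^m$, for all $m\le n$ where this set is nonempty, has bond dimension $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

The proof of (b) applies equally to hidden Markov models, hidden quantum Markov models and weighted automata. It also allows a different non-uniform model at each length.

\subsection{Products of Matrices of Series}

In both classes of models, the rows of the Hankel matrix are spanned by products of finitely many matrices. Each matrix records one step of stack growth, and its entries are series describing the input that will later undo that step. The heart of the paper is the following statement about such products.

\begin{theorem}\label{thm:core}
Let $\Lambda$ be a finite set. Let $M_\ell$, for $\ell\in\Lambda$, be $N\times N$ matrices, $\beta$ a row and $\gamma$ a column, all with algebraic series as entries. For $w=\ell_1\cdots\ell_k\in\Lambda^*$ put $h_w=\beta M_{\ell_1}\cdots M_{\ell_k}\gamma$. Exactly one of the following holds.
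\begin{enumerate}
\item[(P)] $\dim\spn\{h_w^{\le n}:w\in\Lambda^*\}=O(n^N)$.
\item[(E)] $\dim\spn\{h_w^{\le n}:|w|\le n\}=2^{\Omega(n)}$.
\end{enumerate}
Moreover, (P) holds if and only if, for all $u,v,w_1,\dots,w_{2N}\in\Lambda^*$,
\begin{equation}\label{eq:identity}
\sum_{\sigma\in S_{2N}}\sgn(\sigma)\,h_{u\,w_{\sigma(1)}\cdots w_{\sigma(2N)}\,v}=0 .
\end{equation}
\end{theorem}

Equation~\eqref{eq:identity} is the identity that would hold if the entries of the matrices commuted, as they do when the stack is only a counter. A single violation of it forces exponential growth. Taking polynomial entries gives a purely algebraic consequence: \emph{every finitely generated algebra of $N\times N$ matrices over a free complex algebra has growth $O(n^N)$ or exponential growth.}

The proof substitutes a tuple $\xi$ of numerical matrices for the letters of $\Sigma$. This turns $(M_\ell)$ into a finite-dimensional representation of the free algebra $\Free$. A block triangular tuple with diagonal $(\xi,\eta)$ gives an extension of one such representation by another. After reducing to irreducible pieces, we ask whether these extensions split for generic $\xi$ and $\eta$.

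If they do, a triangular tuple with $n+1$ diagonal blocks, which can encode any string of length $n$, gives just a direct sum of $n+1$ small representations. This yields (P). If they do not, every walk on three generic tuples can be detected by its own polynomial in the $M_\ell$. This gives exponentially many independent series, and a zero estimate shows that their independence is already visible on strings of linear length.

We prove Theorem~\ref{thm:core} in Appendices~\ref{app:eval}--\ref{app:core}, and deduce Theorems~\ref{thm:main} and~\ref{thm:born} in Appendix~\ref{app:main}.

\section{Examples}

For the Motzkin language, a nonzero Hankel row depends only on the number of open brackets, and $r(n)=n+1$. With two kinds of brackets, the Hankel matrix contains an identity matrix of size $2^n$. The language $\{a_1^{i_1}\cdots a_k^{i_k}b_k^{i_k}\cdots b_1^{i_1}\}$ has $r(n)=\Theta(n^k)$, so every degree occurs.

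Two examples show why stack counting is not enough. Consider the strings $w\#a^i$ in which the $i$th bit from the end of $w$ is $1$. A parser must distinguish $2^n$ prefixes of length $n$, yet $r(n)=O(n)$, since each row is an affine function of the stored bits. Next let $f(u\#v)=\prod_{i=1}^kW(u_i,v_{k+1-i})$ when $|u|=|v|=k$, and $0$ otherwise. This parser network is polynomial if $\rank W\le1$ and exponential otherwise, so the answer depends on the weights.

Finally, the dichotomy is false for indicators of arbitrary context-free languages. Following Grigorchuk and Mach\`i (1999), encode integer partitions as strings, and put
\[
L_0=\{w\#w^{\mathrm{rev}}: w=a^{i_1}b\cdots a^{i_k}b,\ 0\le i_1\le\dots\le i_k\}.
\]
Three deterministic automata check, respectively, the mirror condition, the odd-numbered inequalities and the even-numbered ones. The complement $L$ of $L_0$ is therefore a union of three deterministic context-free languages. The Hankel matrix of $L_0$ contains an identity matrix indexed by the partitions of $n-1$, and has only $2^{O(\sqrt n)}$ nonzero entries. Complementing changes the rank by at most one, so $\mathbf 1_L$ has $r(n)=2^{\Theta(\sqrt n)}$.

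\section{Conclusion}

For deterministic grammars, the one-bracket and two-bracket Motzkin languages exhibit the only two possible behaviors. Either the grammar can be built into every u-MPS at polynomial cost, after which the usual sampling, regularization and parallel evaluation methods apply unchanged, or even its uniform distribution is exponentially expensive.

Three questions remain open here. We have not proved the dichotomy for degenerate weighted grammars, and in particular not for all unambiguous languages. We do not know whether the criterion \eqref{eq:identity} is decidable for parser networks. Finally, our lower bounds do not cover approximation in total variation, which depends on typical stack heights and needs a classification of its own.

\appendix

\section{Evaluating Series at Matrices}\label{app:eval}

Fix one proper system $\psi=P$ such that every entry of $\beta$, $M_\ell$ and $\gamma$ is a constant plus some $\psi_i$. Choose $\rho>0$ so that all $\psi_i$ lie in the ring
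\[
\Hol=\Big\{\varphi:\sum_s|\varphi(s)|t^{|s|}<\infty\text{ for all }0<t<\rho\Big\}.
\]
A \emph{point of size $a$} is a tuple $\xi=(\xi_c)_{c\in\Sigma}$ of complex $a\times a$ matrices of operator norm less than $\rho$. These form a convex open set $\Ball_a$. Each $\varphi\in\Hol$ has a value $\varphi(\xi)=\sum_s\varphi(s)\xi_s$, where $\xi_s=\xi_{s_1}\cdots\xi_{s_{|s|}}$. A statement holds \emph{at generic points} if it holds on a dense open subset of $\Ball_a$ for every sufficiently large $a$.

An \emph{expression} is a formula built from $\Hol$ by sums, products and inverses which is defined at some point. If it is defined at one point of size $a$, then it is meromorphic on $\Ball_a$ and defined on a dense open subset.

A \emph{chain} is a block upper triangular point. An expression defined at the diagonal blocks is defined at the chain, and its value is block upper triangular. Evaluation commutes with restriction to consecutive blocks. For the chain $\left(\begin{smallmatrix}\xi&\delta\\0&\eta\end{smallmatrix}\right)$, the upper right block $\Delta e$ of an expression $e$ is additive in $e$ and satisfies
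\begin{equation}\label{eq:delta}
\begin{gathered}
\Delta\varphi=\sum_{s,c,s'}\varphi(scs')\,\xi_s\delta_c\eta_{s'},\qquad
\Delta(ee')=e(\xi)\,\Delta e'+\Delta e\;e'(\eta),\\
\Delta(e^{-1})=-e(\xi)^{-1}\,\Delta e\;e(\eta)^{-1}.
\end{gathered}
\end{equation}
It is linear in $\delta$, so we may regard it as defined for all $\delta$.

\begin{lemma}\label{lem:field}
Every expression is defined at generic points, and either vanishes wherever it is defined or is invertible at generic points. Hence expressions, modulo those that vanish, form a skew field $\D$ in which $\C$ is central. A matrix of rank $k$ over $\D$ has rank at most $ka$ at each point of size $a$ where it is defined, with equality at generic points.
\end{lemma}

\begin{proof}
Fix $a$, substitute $t\xi$ for $\xi$, and expand in $t$. By Amitsur's theorem, $\Hol$ is mapped into $U((t))$ for a division ring $U\subset M_a(\C(\xi))$. Since $U((t))$ is a division ring, it contains every expression defined at size $a$. Gaussian elimination in $U((t))$ then shows that the maximal rank on $\Ball_a$ of a matrix of expressions is a multiple of $a$.

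Suppose a $p\times p$ matrix $T$ over $\Hol$ is invertible at a point of size $b$. Padding $\lfloor a/b\rfloor$ copies of this point with zeros gives a point of size $a$ where $T$ has rank at least $pb\lfloor a/b\rfloor$. This exceeds $(p-1)a$ for $a\ge pb$. So $T$ is invertible at generic points.

Every expression can be written $e=x^TT^{-1}y$, with $x,y$ constant vectors and $T$ a matrix over $\Hol$ that is invertible wherever $e$ is defined. This follows by induction, using
\[
\begin{pmatrix}1&-\varphi\\0&1\end{pmatrix},\qquad
\begin{pmatrix}T_1&0\\0&T_2\end{pmatrix},\qquad
\begin{pmatrix}T_1&-y_1x_2^T\\0&T_2\end{pmatrix},\qquad
\begin{pmatrix}T&y\\x^T&0\end{pmatrix}
\]
for series, sums, products and inverses. Where $e$ is defined, it is invertible exactly when the last matrix is. Suppose $e$ is defined at generic points and is nonzero somewhere. It is then invertible at some point by the first paragraph, and at generic points by the second. Induction on expressions gives the first two claims.

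A matrix of rank $k$ over $\D$ equals $V\operatorname{diag}(I_k,0)V'$ with $V,V'$ invertible, which gives its generic rank. The bound at an arbitrary point follows by taking many copies of that point and using lower semicontinuity of rank.
\end{proof}

The next lemma is the only place where we use algebraicity beyond convergence.

\begin{lemma}\label{lem:order}
Fix points $\xi_1,\xi_2,\xi_3$ of equal size. There is a constant $C$ with the following property for all $k,l\ge1$. Consider an $m\times m$ matrix each of whose entries is an entry of some $h_w(t\Xi)$, where $|w|\le l$ and $\Xi$ is a block bidiagonal chain with $k+1$ diagonal blocks taken from $\{\xi_1,\xi_2,\xi_3\}$. If its determinant is a nonzero power series in $t$, then it vanishes at $t=0$ to order at most $Cm(k+l)$.
\end{lemma}

\begin{proof}
Evaluate $\psi=P$ at $t\Xi$, and let $\psi^{ij}$ list the entries of the $(i,j)$ blocks of all unknowns. For $i<j$, move the terms containing $\psi^{ij}$ to the left:
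\begin{equation}\label{eq:blocks}
(I-\mathcal J)\,\psi^{ij}=\text{remaining terms}.
\end{equation}
The matrix $\mathcal J$ depends only on which of the three points occupy positions $i$ and $j$. Its entries are polynomials in $t$ and the entries of $\psi(t\xi_1),\psi(t\xi_2),\psi(t\xi_3)$. Since the system is proper, $\mathcal J\equiv0\pmod t$, so $I-\mathcal J$ is invertible.

When the two points coincide, $I-\mathcal J$ is the Jacobian of the square polynomial system over $\C(t)$ satisfied by the corresponding diagonal block. The entries of the diagonal blocks are therefore algebraic over $\C(t)$. Together with $t$, they generate the function field $\mathbb K\subset\C((t))$ of a curve.

Let $e$ be the degree of the system. Consider the finite set consisting of $1$, $t$, the entries of the diagonal blocks, and the entries of the nine matrices $(I-\mathcal J)^{-1}$. Choose an effective divisor $\mathfrak d$ bounding the poles of all products of $e+1$ elements of this set. Let $F_p\subset\mathbb K$ be the space of functions with poles bounded by $p\mathfrak d$, so that $F_pF_{p'}\subset F_{p+p'}$.

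We claim that $\psi^{ij}$ has entries in $F_{2p-1}$ when $p=j-i\ge1$. A remaining term in \eqref{eq:blocks} contains either at least two off-diagonal blocks of unknowns, or an off-diagonal block of $\Xi$. In both cases, by induction, the product of its off-diagonal unknown factors lies in $F_{2p-2}$. Its other factors, times an entry of $(I-\mathcal J)^{-1}$, lie in $F_1$. This proves the claim.

The entries of $h_w(t\Xi)$ thus lie in $F_{2k+l+2}$, and the determinant lies in $F_{m(2k+l+2)}$. A nonzero element of $\mathbb K$ has as many zeros as poles, so its order at $t=0$ is at most $m(2k+l+2)\deg\mathfrak d$.
\end{proof}

\section{Irreducible Blocks}\label{app:blocks}

We regard columns in $\D^\nu$ as a right vector space over $\D$. Throughout this section, $B:\Free\to M_\nu(\D)$ is a unital homomorphism that is \emph{irreducible}, meaning that its only invariant subspaces are $0$ and $\D^\nu$. We fix expressions for the entries of the $B(\ell)$, and consider only points where they are defined. A point $\xi$ of size $a$ gives a representation $B_\xi:\Free\to M_{\nu a}(\C)$.

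\begin{lemma}\label{lem:invertible}
If $J$ is a two-sided ideal with $B(J)\ne0$, then $B(J)$ contains an invertible matrix.
\end{lemma}

\begin{proof}
Choose $\pi_0\in J$ maximizing $k=\rank B(\pi_0)^\nu$, and put $g=B(\pi_0)^\nu$. Then $\D^\nu=\operatorname{im}g\oplus\ker g$. Let $\Pi$ be the projection onto $\ker g$, and suppose $\Pi\ne0$.

By irreducibility, the images of the matrices in $B(J)$ span $\D^\nu$. By irreducibility again, so do the images of the matrices
\begin{equation}\label{eq:spanning}
B(\pi)\,\Pi\,B(\pi'),\qquad \pi\in\Free,\ \pi'\in J .
\end{equation}
Finitely many of them suffice. Lemma~\ref{lem:field} gives a point $\xi$, of size $a$ say, at which their images span $\C^{\nu a}$, the matrices $g(\xi)$ and $g(\xi)^2$ have rank $ka$, and $\Pi(\xi)$ projects onto $\ker g(\xi)$ along $\operatorname{im}g(\xi)$. In particular $\Pi(\xi)$ is a polynomial in $g(\xi)$.

Take a composition series of $B_\xi$, and call a factor \emph{live} if $J$ does not annihilate it. By Burnside's theorem, $J$ acts on each live factor as the full matrix algebra. Hence some element of $J$ is invertible on all live factors. By Lemma~\ref{lem:field} and the choice of $k$, that element has at most $ka$ nonzero eigenvalues. So the live factors have total dimension at most $ka$.

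Now $g(\xi)$ has $ka$ nonzero eigenvalues and annihilates the other factors. It is therefore invertible on every live factor, and $\Pi(\xi)$ vanishes on every live factor. It follows that each matrix in \eqref{eq:spanning} acts as zero on every factor, including the top one. Their images then lie in a proper submodule, a contradiction. So $\Pi=0$ and $g$ is invertible.
\end{proof}

Suppose the image of $B$ is infinite-dimensional over $\C$. Fix a point $\xi^\circ$ and apply Lemma~\ref{lem:invertible} to $J=\ker B_{\xi^\circ}$, which has finite codimension. We obtain a polynomial $\pi_0$ such that $g=B(\pi_0)$ is invertible and $g(\xi^\circ)=0$. For complex $z\ne0$, the matrix $g-z$ is invertible at $\xi^\circ$. Thus $g-z$ is invertible over $\D$ for \emph{every} $z\in\C$.

Call two points \emph{separated} if the values of $g$ at them have disjoint spectra. If $a$ is a large multiple of the size of $\xi^\circ$, then none of the functions $\det(g(\xi)-z)$ vanishes identically on $\Ball_a$. For such $a$ and every $k$, the pairwise separated tuples form a dense open subset of $\Ball_a^k$.

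Let $\xi,\eta$ be separated points of any sizes. At the chain $\left(\begin{smallmatrix}\xi&\delta\\0&\eta\end{smallmatrix}\right)$, after reordering coordinates, $B(\pi)$ has diagonal blocks $B_\xi(\pi)$ and $B_\eta(\pi)$. Call its upper right block $\Delta(\pi)$. The Sylvester equation $g(\xi)K-Kg(\eta)=\Delta(\pi_0)$ has a unique solution $K$. Conjugation by $\left(\begin{smallmatrix}I&K\\0&I\end{smallmatrix}\right)$ changes the upper right block to
\[
S_{\xi,\eta}(\pi,\delta)=\Delta(\pi)-B_\xi(\pi)K+KB_\eta(\pi).
\]
This is linear in $\pi$ and in $\delta$, and satisfies
\begin{equation}\label{eq:leibniz}
S(\pi\pi')=B_\xi(\pi)S(\pi')+S(\pi)B_\eta(\pi'),\qquad S(p(\pi_0))=0\ \text{ for all }p\in\C[z].
\end{equation}
We call $B$ \emph{split} if its image is finite-dimensional, or if $S$ vanishes for all separated pairs.

\begin{lemma}\label{lem:split}
Suppose $B$ is split.
\begin{enumerate}
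\item[(i)] There is $a_0$ such that the following holds for each multiple $a$ of $a_0$ and each $k\ge1$. For a dense open set of tuples in $\Ball_a^k$, there is a two-sided ideal of codimension $O(k)$ on which $B_\Xi$ vanishes for every chain $\Xi$ with that diagonal. The constant depends only on $B$ and $a$.
\item[(ii)] $\St_{2\nu}$ vanishes on the image of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the image is finite-dimensional, use $\ker B$. Otherwise let $\xi_1,\dots,\xi_k$ be pairwise separated. A chain with this diagonal is a two-block chain formed from its first $k-1$ blocks and $\xi_k$, and these two points are separated. Since $S=0$, induction gives $B_\Xi\cong\bigoplus_iB_{\xi_i}$. The ideal $\bigcap_i\ker B_{\xi_i}$ has codimension at most $k(\nu a)^2$.

(ii) We first show that some standard polynomial vanishes on the image. This is clear if the image is finite-dimensional. Otherwise fix $a$ as in (i) and a point $\xi$ of size $a$, and let $G$ be a value of $\St_{2\nu a}$ on the image of $B$. By the direct sum decomposition, $G$ vanishes at all chains with pairwise separated diagonal blocks of size $a$. By continuity, it vanishes at all chains whose diagonal blocks equal $\xi$.

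These include the block bidiagonal Toeplitz points with diagonal $\xi^{\oplus j}$ and an arbitrary small superdiagonal $\zeta$. The first block row of $G$ at such a point lists the Taylor coefficients of $t\mapsto G(\xi^{\oplus j}+t\zeta)$. So $G$ vanishes near $\xi^{\oplus j}$ for every $j$, and $G=0$ by Lemma~\ref{lem:field}.

Let $k\ge1$ be least such that $\St_{2k}$ vanishes on the image. We show that $k$ divides $\nu$, and may assume $k>1$. Apply Lemma~\ref{lem:invertible} to the ideal generated by the values of $\St_{2k-2}$. At a generic point, every composition factor of $B_\xi$ then satisfies $\St_{2k}$ but not $\St_{2k-2}$. By the theorems of Burnside and Amitsur--Levitzki, every factor has dimension exactly $k$. So $k$ divides $\nu a$ for all large $a$, and hence divides $\nu$. Since the vanishing of $\St_j$ implies that of $\St_{j+1}$, this proves (ii).
\end{proof}

\begin{lemma}\label{lem:nonsplit}
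Suppose $B$ is not split. For arbitrarily large $a$ and a dense open set of triples $(\xi_1,\xi_2,\xi_3)\in\Ball_a^3$, the following holds. For every $k\ge1$ there are $2^k$ polynomials $x_\tau\in\Free$ of degree $O(k)$, and block bidiagonal chains $\Xi_\tau$ with $k+1$ diagonal blocks from the triple, such that
\[
B_{\Xi_{\tau'}}(x_\tau)\ne0\iff\tau=\tau' .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the values of $S$ span everything.} Fix a separated pair $(\xi',\eta)$ at which $S\ne0$, and let $b$ be the size of $\eta$. We keep $\eta$ fixed and vary the first point $\xi$. Let $\vec\delta$ stack the $bd$ columns of the matrices $\delta_c$.

Call a matrix-valued function of $(\xi,\delta)$, with a fixed number of columns, \emph{representable} if at generic $\xi$ each column equals $Z(\xi)\vec\delta$ for some matrix $Z$ over $\D$ with $bd$ columns. The matrices $Z$ are then unique. Representable functions are closed under sums, under left multiplication by matrices over $\D$ evaluated at $\xi$, and under right multiplication by constant matrices.

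For $\varphi\in\Hol$, the block $\Delta\varphi$ is representable by \eqref{eq:delta}. The relevant coefficients are the series $s\mapsto\sum_{s'}\varphi(scs')(\eta_{s'})_{ij}$, which lie in $\Hol$. The other two rules in \eqref{eq:delta} then show that $\Delta(\pi)$ is representable. Let $\chi$ be the characteristic polynomial of $g(\eta)$. The matrix $\chi(g)$ is invertible over $\D$, and $S(\chi(\pi_0))=0$ gives
\[
K=\chi(g(\xi))^{-1}\Delta(\chi(\pi_0)).
\]
Hence every $S(\pi)$ is representable.

Let $U\subset\D^\nu$ be spanned by the columns of all matrices $Z$ belonging to all $S(\pi)$. By \eqref{eq:leibniz}, $B_\xi(\pi)S(\pi')=S(\pi\pi')-S(\pi)B_\eta(\pi')$, so $U$ is invariant. Also $U\ne0$, because $S$ is nonzero near every direct sum of copies of $\xi'$. Therefore $U=\D^\nu$, and a finite set $\Phi$ of polynomials $\pi$ already spans it. By Lemma~\ref{lem:field}, at a generic point $\xi$ of size $a$,
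\begin{equation}\label{eq:span}
\text{the images of } S_{\xi,\eta}(\pi,\delta),\text{ over }\pi\in\Phi\text{ and all }\delta,\text{ span }\C^{\nu a}.
\end{equation}

Take $a$ to be a large multiple of $b$. Property \eqref{eq:span} persists when $\eta$ is replaced by $\eta^{\oplus a/b}$. Separation and \eqref{eq:span} are guaranteed by the nonvanishing of a resultant and a minor, which are meromorphic in the pair. So both hold on a dense open subset of $\Ball_a^2$. Choose $\xi_1,\xi_2,\xi_3$ such that all six ordered pairs lie in this subset.

\emph{Step 2: detecting walks.} By the Chinese remainder theorem there are $e_1,e_2,e_3\in\C[\pi_0]$ with $B_{\xi_i}(e_i)=I$ and $B_{\xi_j}(e_i)=0$ for $j\ne i$. For $i\ne j$, the polynomial $e_i\pi e_j$ acts as zero at all three points. At a two-block chain with diagonal $(\xi_{i'},\xi_{j'})$, where $i'\ne j'$, its upper right block therefore equals $S(e_i\pi e_j)$. By \eqref{eq:leibniz} this is
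\begin{equation}\label{eq:step}
B_{\xi_{i'}}(e_i)\,S(\pi)\,B_{\xi_{j'}}(e_j)=
\begin{cases}S_{\xi_i,\xi_j}(\pi,\delta)&\text{if }(i',j')=(i,j),\\0&\text{otherwise.}\end{cases}
\end{equation}

Let $\tau=(\tau_0,\dots,\tau_k)$ range over the $2^k$ sequences in $\{1,2,3\}$ with $\tau_0=1$ and consecutive entries distinct. For each $\tau$ choose $\pi_1,\dots,\pi_k\in\Phi$ and $\delta_1,\dots,\delta_k$ with
\[
S_{\xi_{\tau_0},\xi_{\tau_1}}(\pi_1,\delta_1)\cdots S_{\xi_{\tau_{k-1}},\xi_{\tau_k}}(\pi_k,\delta_k)\ne0 .
\]
They can be chosen from left to right, since by \eqref{eq:span} a nonzero matrix cannot annihilate every choice of the next factor. Let $\Xi_\tau$ have diagonal $\xi_{\tau_0},\dots,\xi_{\tau_k}$ and superdiagonal $\delta_1,\dots,\delta_k$, scaled down so that it is a point. Put
\[
x_\tau=(e_{\tau_0}\pi_1e_{\tau_1})(e_{\tau_1}\pi_2e_{\tau_2})\cdots(e_{\tau_{k-1}}\pi_ke_{\tau_k}).
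\]
At $\Xi_{\tau'}$, each of these $k$ factors is strictly upper triangular with $k+1$ block rows. The only possibly nonzero block of their product is the corner, which is the product of $k$ superdiagonal blocks. By \eqref{eq:step}, it is nonzero exactly when $\tau'=\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

Extend $w\mapsto h_w$ linearly to $\Free$. We first apply Sch\"utzenberger's minimization over $\D$. Restrict the $M_\ell$ to the subspace spanned by the columns $M_v\gamma$, and divide by the subspace annihilated by all rows $\beta M_u$. In the quotient, choose a basis adapted to a maximal flag of invariant subspaces. This gives $\beta',M'_\ell,\gamma'$ over $\D$ with $h_w=\beta'M'_w\gamma'$. The $M'_\ell$ are block upper triangular, with irreducible diagonal blocks $B^1,\dots,B^p$ whose sizes satisfy $\nu_1+\dots+\nu_p\le N$. If the quotient is zero, then $h=0$ and there is nothing to prove.

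The columns $M'_v\gamma'$ span all columns, and the rows $\beta'M'_u$ span all rows. So there are finitely many columns $y_u$ and rows $z_v$ over $\D$ with $I=\sum_uy_u\beta'M'_u=\sum_vM'_v\gamma'z_v$. Hence
\begin{equation}\label{eq:recover}
M'_x=\sum_{u,v}y_u\,h_{uxv}\,z_v\qquad\text{for all }x\in\Free .
\end{equation}
Below we choose all points in the domain of these finitely many expressions.

\paragraph{If every block is split, then (P) holds.}
Fix a large size $a$ for which Lemma~\ref{lem:split}(i) applies to all blocks. For a dense open set of diagonals $(\xi_0,\dots,\xi_n)\in\Ball_a^{n+1}$, we obtain ideals $I_1,\dots,I_p$ of codimension $O(n)$. At any chain with this diagonal, $I_i$ maps the $i$th space of the flag into the previous one. So the product $I_1\cdots I_p$ acts as zero.

This product has codimension $O(n^p)$. To see it, let $I'$ be a left ideal of codimension $c$, and choose a complement with basis $x_1,\dots,x_c$. The projections onto $I'$ of $1$ and of the products $\ell x_i$ generate $I'$ as a left ideal. Indeed, the left ideal they generate, plus the complement, contains $1$ and is closed under left multiplication. So for any two-sided ideal $I$,
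\[
\dim(I'/II')\le(c|\Lambda|+1)\operatorname{codim}I ,
\]
and the bound follows by induction.

For $s\in\Sigma^n$, let $\Xi_s$ be the block bidiagonal chain with diagonal $(\xi_0,\dots,\xi_n)$ whose $j$th superdiagonal block is $(\rho/2)I$ for the letter $s_j$ and $0$ for the other letters. It is a point when the $\xi_i$ are small. Form the matrix whose rows are indexed by $w\in\Lambda^*$ and list all entries of all $h_w(\Xi_s)$. We have shown that its rank is $O(n^p)$, uniformly over a dense set of small diagonals.

Since $h_w\in\Hol$, the entries are continuous in the diagonal. The same rank bound therefore holds at $\xi_0=\dots=\xi_n=0$. There, the $(0,j)$ block of $h_w(\Xi_s)$ is $(\rho/2)^jh_w(s_1\cdots s_j)I$. So the row indexed by $w$ determines $h_w^{\le n}$ linearly, and (P) follows.

\paragraph{If some block is not split, then (E) holds.}
Apply Lemma~\ref{lem:nonsplit} to that block. The map $x\mapsto(M'_x(\Xi_\tau))_\tau$ is injective on the span of the $x_\tau$, which has dimension $2^k$. By \eqref{eq:recover}, so is the map $x\mapsto(h_{uxv}(\Xi_\tau))_{u,v,\tau}$. The number of pairs $(u,v)$ is a constant $C_0$, so for one of them the corresponding component has rank at least $2^k/C_0$.

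Consequently, for some $l=O(k)$, the matrix whose rows are indexed by $|w|\le l$ and list the entries of all $h_w(t\Xi_\tau)$ has rank $m\ge2^k/C_0$ at $t=1$. Choose an $m\times m$ submatrix that is nonsingular at $t=1$. Its determinant is a nonzero power series, which by Lemma~\ref{lem:order} has order at most $Cm(k+l)$.

Let $r=\dim\spn\{h_w^{\le n}:|w|\le l\}$. After an invertible constant row operation, at least $m-r$ rows come from series that vanish on all strings of length at most $n$. These rows are divisible by $t^{n+1}$, so
\[
(m-r)(n+1)\le Cm(k+l).
\]
If $n\ge\max\{l,2C(k+l)\}$, then $r\ge m/2\ge2^{k-1}/C_0$. For every large $n$ we can take $k=\Omega(n)$, which proves (E).

\paragraph{The identity.}
Clearly (P) and (E) exclude each other. If (P) holds, then every block is split, and $\St_{2\nu_i}$ vanishes on the $i$th block by Lemma~\ref{lem:split}(ii). The polynomial $\St_{2\nu_1+\dots+2\nu_p}$ is a signed sum of products $\St_{2\nu_1}\cdots\St_{2\nu_p}$ in disjoint sets of variables. Each such product vanishes on the block triangular algebra generated by the $M'_\ell$. So $\St_{2N}$ vanishes there too, which gives \eqref{eq:identity}.

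Conversely, suppose \eqref{eq:identity} holds. By multilinearity, $\St_{2N}$ vanishes on the quotient of $\Free$ by the ideal $\{x:h_{uxv}=0\text{ for all }u,v\}$. This quotient has polynomially bounded growth by Shirshov's theorem, which rules out (E). \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:born}}\label{app:main}

The bound $r_f(n)=2^{O(n)}$ is trivial, and the claims about $b_f$ follow from \eqref{eq:rank}. It remains to reduce each class of models to Theorem~\ref{thm:core}.

\paragraph{Parser networks.}
View the network as a weighted pushdown automaton with $q$ states, whose stack symbols $j$ are pairs of a parser symbol and an index. Write its weights as $q\times q$ matrices: $T_c$ for reading $c$ without pushing, $T_c^j$ for reading $c$ and pushing $j$, and $O_j$ for popping $j$. Let $\alpha$ and $\omega$ be the initial and final vectors.

Let $G_j[p,p']$ be the series of runs that start in state $p$ with stack $j$ and end by popping this symbol into state $p'$. Let $F[p]$ be the series of complete runs from $p$ with an empty stack, including their final weights. Conditioning on the first move gives
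\begin{align*}
G_j&=O_j+\sum_cc\,\Big(T_cG_j+\sum_{j'}T_c^{j'}G_{j'}G_j\Big),\\
F&=\omega+\sum_cc\,\Big(T_cF+\sum_{j'}T_c^{j'}(F+G_{j'}F)\Big).
\end{align*}
After subtracting constant terms this is a proper system, so these series are algebraic. Put
\[
\tilde G_j=\begin{pmatrix}G_j&F\\0&1\end{pmatrix},\qquad \tilde F=\begin{pmatrix}F\\1\end{pmatrix}.
\]
A run either pops the current top symbol at some time or never does. So the series of complete runs from state $p$ with stack $j_k\cdots j_1$, top first, is $(\tilde G_{j_k}\cdots\tilde G_{j_1}\tilde F)_p$.

A \emph{segment} is a run of the parser that starts and ends with an empty stack and ends in a reading state. It has a $q\times q$ weight matrix. Suppose the run on a prefix $u$ does not fail. It then consists of segments, with matrices $V_0,\dots,V_k$, separated by the letters $c_1,\dots,c_k$ whose pushed symbols remain on the stack. The Hankel row of $u$ is
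\begin{equation}\label{eq:row}
\sum_vf(uv)\,v=\sum_{p,\,j_1,\dots,j_k}\big(\alpha^TV_0T_{c_1}^{j_1}V_1\cdots T_{c_k}^{j_k}V_k\big)_p\,\big(\tilde G_{j_k}\cdots\tilde G_{j_1}\tilde F\big)_p .
\end{equation}
Conversely, take any sequence of segments and letters. If the parser states do not match up, or one of the letters does not push, the right side of \eqref{eq:row} is zero. Otherwise the pieces form a run. By determinism it is the only run on the concatenated string $u$, so the right side is the row of $u$.

Fix finitely many segments whose matrices span all segment matrices. As \eqref{eq:row} is multilinear in $V_0,\dots,V_k$, the rows built from these segments span all rows. Let $\Lambda$ be the set of pairs of a chosen segment and a letter. With $\mathbf e_p$ the coordinate vectors, define
\[
M_{(V,c)}=\sum_j(VT_c^j)^T\otimes\tilde G_j,\qquad
\gamma=\alpha\otimes\tilde F,\qquad
\beta_V=\sum_{p,p'}V[p,p']\,\mathbf e_p^T\otimes\mathbf e_{p'}^T .
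\]
These have size $N=q(q+1)$, and \eqref{eq:row} equals $\beta_{V_k}M_{(V_{k-1},c_k)}\cdots M_{(V_0,c_1)}\gamma$.

So finitely many families $h_w=\beta_VM_w\gamma$ span the row space, and each nonzero $h_w$ is the row of a prefix of length $O(|w|+1)$. If all the families satisfy (P), then $r_f(n)=O(n^N)$. If one satisfies (E), then $r_f(n)=2^{\Omega(n)}$.

\paragraph{Nondegenerate grammars.}
Let $H_X=\sum\varphi_X(uv)\,u\otimes v$, summed over nonempty $u$ and $v$. The cut falls between the two children of the root, inside the left child, or inside the right child. Hence
\[
H_X=\sum_{Y,Z}W_{XYZ}\Big(\varphi_Y\otimes\varphi_Z+H_Y(1\otimes\varphi_Z)+(\varphi_Y\otimes1)H_Z\Big),
\]
and this determines $H$ by induction on $|uv|$. Define $\NT\times\NT$ matrices by
\[
R[Y,X]=\sum_ZW_{XYZ}\varphi_Z,\qquad C_Y[Z,X]=W_{XYZ},\qquad M_Y=C_Y(I-R)^{-1}.
\]
For nonempty words $w$ over the left children, define rows by $t_Y=\mathbf e_Y^TR(I-R)^{-1}$ and $t_{Yw}=t_wM_Y$. Let $\varphi_w$ be the product of the $\varphi_Y$ along $w$. Substituting in the recurrence shows that
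\[
H_X=\sum_w\varphi_w\otimes t_w[X].
\]

Let $\|w\|$ be the lowest degree occurring in $\varphi_w$, so that $|w|\le\|w\|=O(|w|)$. By nondegeneracy, the truncations $\varphi_w^{\le n}$ with $\|w\|\le n$ are linearly independent, and the others vanish. The empty row and column change the rank by at most $2$, so
\[
\big|\,r_f(n)-\dim\spn\{t_w[X_0]^{\le n}:\|w\|\le n\}\,\big|\le2 .
\]
For each choice of the last letter of $w$, the series $t_w[X_0]$ form a family as in Theorem~\ref{thm:core}, with $N=|\NT|$ and the other letters read backwards. The dichotomy follows as before, and $r_f$ is polynomial exactly when all these families satisfy \eqref{eq:identity}.

\paragraph{Decidability.}
If the lexicon has full rank, the substitution $Z\mapsto\varphi_Z$ is injective on series over the alphabet $\NT$, as one sees from lowest-degree terms. So we may test \eqref{eq:identity} after replacing each $\varphi_Z$ in $R$ by the letter $Z$, which makes all entries rational series.

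The coefficient of a word $z\in\NT^*$ in \eqref{eq:identity} is then a function of the $2N+3$ words $u,w_1,\dots,w_{2N},v,z$. It is computed by a $\mathbb Q$-weighted multitape automaton with one component for each permutation $\sigma$. That component reads the tapes $u,w_{\sigma(1)},\dots,w_{\sigma(2N)},v$ in order while advancing on $z$. Whether such an automaton computes the zero function is decidable (Harju and Karhum\"aki, 1991; see also Sakarovitch, 2009, and Worrell, 2013). This completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{Born machines.}
Apply Theorem~\ref{thm:main} to $f=\mathbf 1_L$. In the polynomial case, take the Kronecker product of the given u-MPS with a real u-MPS of bond dimension $O(n^{N+1})$ for $\mathbf 1_L^{\le n}$. Its amplitude is $f_\A\mathbf 1_L$ up to length $n$, which gives (a).

In the exponential case, consider a u-MPS of bond dimension $D$ as in (b). For $i+j\le n$, the matrix $(\mathbf 1_L(uv))_{|u|=i,|v|=j}$ is a scalar multiple of $(|f_\A(uv)|^2)$, and so has rank at most $D^2$. Summing over $i,j\le n/2$ gives $r_f(\lfloor n/2\rfloor)\le(n+1)^2D^2$, which proves (b). The two cases exclude each other, as one sees by applying (a) to the uniform distribution. This proves Theorem~\ref{thm:born}. \qed

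\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amitsur, S.~A. (1966). Rational identities and applications to algebra and geometry. \emph{J. Algebra} 3.

Berstel, J. and Reutenauer, C. (2011). \emph{Noncommutative Rational Series with Applications}. Cambridge University Press.

Bravyi, S., Caha, L., Movassagh, R., Nagaj, D. and Shor, P.~W. (2012). Criticality without frustration for quantum spin-1 chains. \emph{Phys. Rev. Lett.} 109.

Bridson, M.~R. and Gilman, R.~H. (2002). Context-free languages of sub-exponential growth. \emph{J. Comput. System Sci.} 64.

Cohn, P.~M. (2006). \emph{Free Ideal Rings and Localization in General Rings}. Cambridge University Press.

Drensky, V. and Formanek, E. (2004). \emph{Polynomial Identity Rings}. Birkh\"auser.

Fannes, M., Nachtergaele, B. and Werner, R.~F. (1994). Finitely correlated pure states. \emph{J. Funct. Anal.} 120.

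Florido-Llin\`as, M., Alhambra, \'A.~M., P\'erez-Garc\'ia, D. and Cirac, J.~I. (2024). Regular language quantum states. arXiv:2407.17641.

Glasser, I., Sweke, R., Pancotti, N., Eisert, J. and Cirac, J.~I. (2019). Expressive power of tensor-network factorizations for probabilistic modeling. \emph{NeurIPS}. arXiv:1907.03741.

Grigorchuk, R.~I. and Mach\`i, A. (1999). An example of an indexed language of intermediate growth. \emph{Theoret. Comput. Sci.} 215.

Harju, T. and Karhum\"aki, J. (1991). The equivalence problem of multitape finite automata. \emph{Theoret. Comput. Sci.} 78.

Hopcroft, J.~E. and Ullman, J.~D. (1979). \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley.

Incitti, R. (2001). The growth function of context-free languages. \emph{Theoret. Comput. Sci.} 255.

Ivanyos, G., Qiao, Y. and Subrahmanyam, K.~V. (2017). Non-commutative Edmonds' problem and matrix semi-invariants. \emph{Comput. Complexity} 26.

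Kaliuzhnyi-Verbovetskyi, D.~S. and Vinnikov, V. (2014). \emph{Foundations of Free Noncommutative Function Theory}. AMS.

Klep, I., Vinnikov, V. and Vol\v{c}i\v{c}, J. (2020). Local theory of free noncommutative functions: germs, meromorphic functions and Hermite interpolation. \emph{Trans. Amer. Math. Soc.} 373.

Lin, H.~W. and Tegmark, M. (2016). Criticality in formal languages and statistical physics. arXiv:1606.06737.

Loconte, L., Mengel, S. and Vergari, A. (2025). Sum of squares circuits. \emph{AAAI}. arXiv:2408.11778.

Marzouk, R. and de la Higuera, C. (2022). Marginal inference queries in hidden Markov models under context-free grammar constraints. arXiv:2206.12862.

Mestel, D. (2017). Widths of regular and context-free languages. arXiv:1709.08696.

Miller, J., Rabusseau, G. and Terilla, J. (2021). Tensor networks for probabilistic sequence modeling. \emph{AISTATS}. arXiv:2003.01039.

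Movassagh, R. and Shor, P.~W. (2016). Supercritical entanglement in local systems: counterexample to the area law for quantum matter. \emph{PNAS} 113.

Sakarovitch, J. (2009). \emph{Elements of Automata Theory}. Cambridge University Press.

Salomaa, A. and Soittola, M. (1978). \emph{Automata-Theoretic Aspects of Formal Power Series}. Springer.

Srinivasan, S., Adhikary, S., Miller, J., Rabusseau, G. and Boots, B. (2021). Quantum tensor networks, stochastic processes, and weighted automata. \emph{AISTATS}. arXiv:2010.10653.

Tits, J. (1972). Free subgroups in linear groups. \emph{J. Algebra} 20.

Worrell, J. (2013). Revisiting the equivalence problem for finite multitape automata. \emph{ICALP}. arXiv:1303.6704.

\endgroup
\end{document}
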